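# Efficient Inference for Cluster Randomized Experiments with Non-ignorable Cluster Sizes and Sequential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference on the equally-weighted and size-weighted average treatment effects in cluster randomized experiments with non-ignorable cluster sizes. Bugni, Canay, Shaikh and Tabord-Meehan (2022) obtain asymptotically exact inference when the units surveyed in each cluster are chosen without regard to their outcomes. We allow each interview to depend on everything seen so far. We find the smallest asymptotic variance that any such design and any estimator can achieve with a given number of interviews. We then construct one procedure that attains it and gives asymptotically exact confidence intervals. Under covariate-adaptive stratified randomization, the procedure needs no distributional assumptions beyond theirs. At equal cost, its variance never exceeds theirs, nor the efficiency bound known for their designs, and it can be smaller than both by an arbitrarily large factor. With an additional logarithmic moment, a version of the procedure is optimal even among experiments that also assign treatment adaptively.

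## 1 Introduction

A cluster randomized experiment involves two design decisions: which clusters to treat, and which units to survey within them. Bugni, Canay, Shaikh and Tabord-Meehan (2022), henceforth BCST, analyze both stages in a super-population model where treatment effects may vary with cluster size. Their main results (Theorems 3.2, 3.4, 3.5 and 3.7) give normal limits and consistent standard errors for two average treatment effects under covariate-adaptive stratified randomization. These results require the sample within a cluster to be conditionally independent of its outcomes.

To see what this requirement costs, suppose the clusters are clinics. Patients have nearly identical outcomes at some clinics and very different outcomes at others, and baseline data do not reveal which is which. A few interviews do, so the remaining effort could go where it is useful. However, a sample collected this way can bias the cluster averages on which the BCST estimators are built.

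We extend their results to sequential sampling and determine exactly how much can be gained.

1. We derive a local asymptotic minimax bound $\sigma_*^2$ for all sequential designs and all estimators, given the numbers of clusters and interviews. It is computed from a dynamic program for a single cluster (Theorems 3.1 and 3.2).
2. We construct a design and an estimator with limit law $N(0,\sigma_*^2)$, together with a consistent variance estimator (Theorem 3.3). Cluster sizes may be unbounded, dependence within clusters is unrestricted, and no smoothness is assumed.
3. We show that $\sigma_*^2$ is at most the BCST variance and its covariate-adjusted refinement (Theorem 3.4). For large clusters with conditionally i.i.d. outcomes we obtain the gain in closed form (Theorem 3.5).

The closest work concerns efficiency bounds for experiments. Wang, Park, Small and Li (2024) and Bai, Liu, Shaikh and Tabord-Meehan (2023) give bounds and efficient estimators that apply to cluster randomized experiments. Both take the sample within each cluster as given. The former allow its size to depend on treatment and cluster covariates, but not on outcomes. Armstrong (2022) shows that adaptive treatment assignment cannot beat the optimized bound for i.i.d. assignment; see also Li and Simchi-Levi (2026). There, each experimental unit is measured once. Here a cluster is measured repeatedly, and adaptivity does lower the bound. We borrow Armstrong's device of adding artificial data to obtain local asymptotic normality, and we use a pilot as in Hahn, Hirano and Karlan (2011).

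Outcome-dependent samples also have a long history in survey sampling. Thompson (1990) and Salehi and Smith (2005) propose particular rules with unbiased estimators, whereas we optimize over all rules. Our closed form draws on Neyman's (1934) allocation, Stein's (1945) two-sample method, and the variance inequalities of Wolfowitz (1947) and Godambe and Joshi (1965).

Section 2 gives the framework, Section 3 the results, and Section 4 two examples. All proofs are in the Appendix.

## 2 Setup and Notation

### 2.1 Notation and Sampling Framework

Cluster $g$ has size $N_g$ and baseline covariates $Z_g$, which take values in a standard Borel space. The units available for interview form a *roster*, labeled $1,\dots,L_g$ with $1\le L_g\le N_g$. The leading case is $L_g=N_g$. Write
$$X_g=(Z_g,N_g,L_g),\qquad Y_g(a)=(Y_{i,g}(a):i\le L_g),\qquad W_g=(X_g,Y_g(0),Y_g(1)),$$
where $Y_{i,g}(a)$ is a potential outcome. The cluster weight $\nu_g$ is either $1$ for all clusters or $N_g$ for all clusters. We omit $g$ for a generic cluster.

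**Assumption 2.1.** The $W_g$ are i.i.d. with distribution $Q$. Moreover, $E[L]<\infty$ and, for $a\in\{0,1\}$,
$$E\Big[\nu^2\Big(1+\frac1L\sum_{i\le L}Y_i(a)^2\Big)\Big]<\infty .$$

Strata $S_g=S(X_g)$ take finitely many values, each with probability $p(s)>0$. A randomization mechanism produces $A^{(G)}=(A_1,\dots,A_G)\in\{0,1\}^G$ with target proportion $\pi\in(0,1)$. Put $\pi_1=\pi$, $\pi_0=1-\pi$ and $D_G(s)=\sum_g(A_g-\pi)I\{S_g=s\}$.

**Assumption 2.2.** (a) The law of $A^{(G)}$ given $W^{(G)}$ depends only on $S^{(G)}$, and not on $Q$. (b) $D_G(s)=O_P(\sqrt G)$ for every $s$.

The BCST assumptions imply these two. This is so whether the roster is the whole cluster or their sample $\mathcal M_g$, which is then recorded in $Z_g$.

We next describe the admissible designs. Fix $\eta\in[0,1]$ and a budget $b\ge1$ with $b>\eta$. Independently, each cluster is declared *anchored* with probability $\eta$, and a label $\iota_g$ is drawn uniformly from its roster. An *interview* selects a cluster $g$, an arm $a$ and a unit $i$ not yet interviewed, and reveals $Y_{i,g}(a)$. All interviews in a cluster use the same arm, which is its treatment.

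A *$(b,\eta)$-design* is any rule for conducting interviews one at a time such that:

- Each choice, including when to stop, is a measurable function of $X^{(G)}$, $A^{(G)}$, the anchors and labels, an independent randomization device, and the outcomes seen so far.
- Every anchored cluster is interviewed, beginning with arm $A_g$ and unit $\iota_g$.
- There are at most $bG$ interviews.

When $\eta=1$, treatment is assigned as in BCST and every cluster contributes at least one random unit. When $\eta=0$, only the budget binds, and treatment too may depend on earlier outcomes.

The law of the data depends on $Q$ only through the laws of $(X,Y(0))$ and $(X,Y(1))$; see Lemma A.1. The same is true of the parameters below. **We therefore take $Y(0)$ and $Y(1)$ to be independent given $X$ under $Q$, without loss of generality.**

### 2.2 Parameters of Interest

Define
$$V(a)=\frac{\nu}{L}\sum_{i\le L}Y_i(a),\qquad \Delta=V(1)-V(0),\qquad \theta=\theta(Q)=\frac{E[\Delta]}{E[\nu]}.$$
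With $L=N$, the choice $\nu=1$ gives the equally-weighted effect $\theta_1$ of BCST, and $\nu=N$ gives their size-weighted effect $\theta_2$. Their Assumption 2.2(d) yields the same identification when the roster is $\mathcal M_g$. We also write $w=\nu/E[\nu]$ and $\psi=(\Delta-\theta\nu)/E[\nu]$.

**Example 2.1.** Let $N=L=2$ and $Y(0)=0$, and let the treated outcomes be i.i.d. Bernoulli$(1/2)$. Interview a second unit only if the first outcome is one. Both BCST estimators then converge to $3/8$, although $\theta=1/2$. ∎

### 2.3 Strategies for a Single Cluster

A *path* is either $\emptyset$ or a list $\omega=(a;i_1,\dots,i_k)$ consisting of an arm and distinct labels. Its length is $|\omega|=k$, and it is *available* if all its labels are at most $L$. A *child* of $\omega$ extends it by one interview. Let $\mathcal F_\omega$ be generated by $X$ and the outcomes along $\omega$.

A *plan with floor $\eta$* specifies the probability $r_\omega=r_\omega(W)\in[0,1]$ of reaching each path. It must satisfy the following conditions:

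- $r_\emptyset=1$, and $r_\omega=0$ if $\omega$ is unavailable.
- $r_{\omega'}$ is $\mathcal F_\omega$-measurable whenever $\omega'$ is a child of $\omega$.
- The stopping probability $q_\omega=r_\omega-\sum_{\omega'\text{ child of }\omega}r_{\omega'}$ is nonnegative.
- $r_{(a;i)}\ge\eta\pi_a/L$ for all $i\le L$.

Thus $\sum_\omega q_\omega=1$. The *cost* of a plan is $E\sum_\omega q_\omega|\omega|$. The *basic plan* has $r_{(a;i)}=\eta\pi_a/L$ and never makes a second interview.

A *score* is a family of $\mathcal F_\omega$-measurable variables $\xi_\omega$. A plan and a score form an *unbiased strategy* if $\sum_\omega q_\omega\xi_\omega=\Delta$ almost surely. The variance of such a strategy is $E[\sum_\omega q_\omega(\xi_\omega-\theta\nu)^2]/E[\nu]^2$. Define
$$\sigma_*^2(b,\eta)=\text{the infimum of the variance over unbiased strategies with floor }\eta\text{ and cost at most }b. \tag{1}$$

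For a plan with positive floor $\eta$ and any outcome array $y$, set $H_\emptyset(y)=0$ and
$$H_\omega(y)=\frac{(2a-1)\,\nu\,y_{i_1}(a)}{L\,r_{(a;i_1)}}.$$
This Horvitz–Thompson score uses only the first interview. Summing over first steps gives
$$\sum_\omega q_\omega H_\omega(y)=\frac\nu L\sum_i\big(y_i(1)-y_i(0)\big),\qquad \sum_\omega q_\omega H_\omega(y)^2\le\sum_a\frac{\nu^2}{\eta\pi_aL}\sum_i y_i(a)^2. \tag{2}$$

## 3 Main Results

### 3.1 The Efficiency Bound

Let $\mathbf H$ be the set of bounded, mean-zero functions of $W$. For $h\in\mathbf H$ and $\lambda\ge0$, put $M_\omega=E[h|\mathcal F_\omega]$. Starting from the longest available paths, define
$$U_\omega=\max\Big\{M_\omega^2,\ \max_{\omega'}C_{\omega'}\Big\},\qquad C_{\omega'}=E[U_{\omega'}|\mathcal F_\omega]-\lambda,$$
where $\omega'$ ranges over the available children of $\omega$. Finally, set
$$u(h,\lambda)=E\Big[(1-\eta)U_\emptyset+\eta\sum_a\frac{\pi_a}{L}\sum_{i\le L}C_{(a;i)}\Big].$$
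This is the most Fisher information about the direction $h$ that one cluster can supply, net of a price $\lambda$ per interview.

**Theorem 3.1.** *Under Assumption 2.1, $\sigma_*^2(b,\eta)$ is finite and continuous in $b\in(\eta,\infty)$. For such $b$, the infimum in (1) is attained, and*
$$\sigma_*^2(b,\eta)=\sup_{h\in\mathbf H,\ \lambda\ge0}\big\{2E[\psi h]-\lambda b-u(h,\lambda)\big\}.$$

Definition (1) treats clusters separately and requires unbiasedness. The next result shows that neither restriction loses anything. Let $Q_{G,h}$ have density $1+h/\sqrt G$ with respect to $Q$.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\varphi:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. For every sequence of $(b,\eta)$-designs and every sequence of estimators $\tilde\theta_G$,*
$$\sup_{F\subset\mathbf H\text{ finite}}\ \liminf_{G\to\infty}\ \max_{h\in F}\ E_{Q_{G,h}}\,\varphi\big(\sqrt G\,|\tilde\theta_G-\theta(Q_{G,h})|\big)\ \ge\ E\,\varphi\big(|N(0,\sigma_*^2(b,\eta))|\big).$$

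### 3.2 Estimation and Inference

The optimal strategy depends on $Q$, so we learn a finite approximation to it from a small pilot. Take increasing finite partitions $\Pi_K$ of the range of $X$ that generate the Borel sets. Choose them so that $\{N>K\}$ is a cell of $\Pi_K$ and every other cell determines $(N,L)$. Round the outcomes to
$$Y^K_i(a)=\operatorname{sign}(Y_i(a))\,\min\{K,\,2^{-K}\lfloor2^K|Y_i(a)|\rfloor\}\,I\{N\le K\}.$$
Define $V^K(a)$, $\Delta^K$ and $\mathcal F^K_\omega$ as before, using the cell of $X$ and the rounded outcomes. Let $O_a^K$ be the pair consisting of that cell and $Y^K(a)$. It takes at most $d_K=|\Pi_K|(2K2^K+1)^K$ values. Put $\eta_K=\max\{\eta,1/\log(K+2)\}$.

A *$K$-strategy* is a plan with floor $\eta_K$ and a score such that:

- On $\{N>K\}$, the plan is basic and the score is zero.
- On $\{N\le K\}$, both are measurable with $\mathcal F^K_\omega$ in place of $\mathcal F_\omega$. Moreover, $|\xi_\omega|\le K^3$, and $\sum_\omega q_\omega\xi_\omega=\Delta^K$ for **every** value of $W$.

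For a $K$-strategy, each of $\sum q_\omega\xi_\omega^2$ and $\sum q_\omega|\omega|$ is a function of $O^K_0$ plus a function of $O^K_1$. To see this, group the paths by arm, counting $\emptyset$ with arm $0$. Their expectations can therefore be estimated from the two marginal laws.

Let $n_G=\lfloor G^{1/3}\rfloor$, and let $K=K_G\to\infty$ with $K^{12}d_K/n_G\to0$. The procedure has four steps.

1. Conduct the first interview in each anchored cluster.
2. For each $(s,a)$, take the first $n_G$ clusters with $S_g=s$ and $A_g=a$, and interview their whole rosters under arm $a$. Estimate the law of $O^K_a$ by averaging the resulting empirical laws over $s$, weighted by the sample shares of the strata. Let $\mathcal J$ index the clusters outside this pilot.
3. Among $K$-strategies with estimated cost at most $b-1/K$, select one $(\hat r,\hat\xi)$ that minimizes the estimate of $E\sum q_\omega\xi_\omega^2$.
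4. Run $\hat r$ independently in each $g\in\mathcal J$. An anchored cluster starts at $(A_g;\iota_g)$. Any other cluster starts at $(a;i)$ with probability $(\hat r_{(a;i)}-\eta\pi_a/L_g)/(1-\eta)$, and otherwise is not interviewed. Afterwards, move from $\omega$ to a child $\omega'$ with probability $\hat r_{\omega'}/\hat r_\omega$. At the final path $\omega_g$, record
$$\Xi_g=\hat\xi_{\omega_g}+H_{\omega_g}(Y_g-Y_g^K).$$

Step 3 is a finite-dimensional convex program in the variables $(r_\omega,\,q_\omega\xi_\omega)$. Report
$$\hat\theta_G=\frac{\sum_{g\in\mathcal J}\Xi_g}{\sum_{g\in\mathcal J}\nu_g},\qquad \hat\sigma_G^2=\frac{|\mathcal J|\sum_{g\in\mathcal J}(\Xi_g-\hat\theta_G\nu_g)^2}{\big(\sum_{g\in\mathcal J}\nu_g\big)^2}.$$
If a step is infeasible or would exceed $bG$ interviews, stop and report zeros. Since $b\ge1$, step 1 is always completed, so this is a $(b,\eta)$-design.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold. If $\eta=0$, suppose also that, for $a\in\{0,1\}$,*
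$$E\Big[\frac{\nu^2}{L}\sum_iY_i(a)^2\log\big(2+N+|Y_i(a)|\big)\Big]<\infty. \tag{3}$$
*Let the clusters be drawn from $Q$, or more generally from $Q_G$ with $\|dQ_G/dQ-1\|_\infty=O(G^{-1/2})$. Then*
$$\sqrt G\big(\hat\theta_G-\theta(Q_G)\big)\xrightarrow{d}N\big(0,\sigma_*^2(b,\eta)\big),\qquad \hat\sigma_G^2\xrightarrow{p}\sigma_*^2(b,\eta).$$
*The procedure therefore attains the bound in Theorem 3.2. If $\sigma_*^2(b,\eta)>0$, the interval $\hat\theta_G\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma_G/\sqrt G$ covers $\theta(Q_G)$ with probability tending to $1-\alpha$.*

**Remark 3.1.** Neither the limit nor the standard error involves the balance parameters $\tau(s)$ of BCST. The proof shows that an efficient score is automatically insensitive to imbalance within strata. ∎

**Remark 3.2.** The theorem is asymptotic. Because $K_G$ grows very slowly, we make no claim about the finite-sample behavior of this general procedure. A much simpler two-round design is optimal to first order in the setting of Theorem 3.5. We also do not claim that (3) is necessary. ∎

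### 3.3 Comparison with Samples Fixed in Advance

Call a plan *blind* if every $r_\omega$ is a function of $X$ alone. Let $\sigma^2_{\rm bl}(b,\eta)$ be the infimum in (1) over blind plans, with the score still unrestricted.

Suppose that $\mathcal M$ is a nonempty simple random sample from the roster, with a size that depends only on $X$ and independent randomness. Every BCST sample is of this kind if we take it as the roster. Let $\bar Y(a)$ be the mean of $Y_i(a)$ over $\mathcal M$, and put $\tilde Y(a)=w(\bar Y(a)-E[V(a)]/E[\nu])$. For $T\in\{S,X\}$, define
$$v(T)=\sum_a\frac{E[\operatorname{Var}(\tilde Y(a)|T)]}{\pi_a}+E\big[E[\tilde Y(1)-\tilde Y(0)|T]^2\big].$$
The asymptotic variance $\sigma^2_{\rm BCST}$ in their Theorem 3.2 (for $\nu=1$) or 3.5 (for $\nu=N$) equals $v(S)$ plus a nonnegative imbalance term. When sampled units contribute only their outcomes, $v(X)$ is the efficiency bound in Wang et al. (2024) and Bai et al. (2023).

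**Theorem 3.4.** *Under Assumption 2.1, if $E[|\mathcal M|]\le b$, then for every $\eta$,*
$$\sigma_*^2(b,\eta)\le\sigma_*^2(b,1)\le\sigma_{\rm bl}^2(b,1)\le v(X)\le v(S)\le\sigma^2_{\rm BCST}.$$

To quantify the gain, we use a nonparametric random effects model.

**Assumption 3.1.** For each $a$ there is an unobserved $\Lambda_a$ such that, given $(X,\Lambda_a)$, the $Y_i(a)$ are i.i.d. with mean $\mu_a$ and standard deviation $\varsigma_a$.

Put $\bar\varsigma_a=E[\varsigma_a^2|X]^{1/2}$ and
$$\sigma_\infty^2=E\big[E[\psi|X]^2\big]+\sum_a\frac{E[w^2\operatorname{Var}(\mu_a|X)]}{\pi_a},$$
$$\kappa=E[w(\varsigma_0+\varsigma_1)]^2,\qquad \bar\kappa=E[w(\bar\varsigma_0+\bar\varsigma_1)]^2.$$
By Jensen's inequality, $\kappa<\bar\kappa$ unless both $\varsigma_0$ and $\varsigma_1$ are functions of $X$.

**Theorem 3.5.** *Suppose Assumptions 2.1 and 3.1 hold.*

*(a) For every $b\ge1$,*
$$\sigma_*^2(b,1)\ge\sigma_\infty^2+\frac\kappa b,\qquad \sigma_{\rm bl}^2(b,1)\ge\sigma_\infty^2+\frac{\bar\kappa}b,\qquad \sigma_{\rm bl}^2(b,0)\ge\frac{\bar\kappa}b .$$

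*(b) Consider a sequence of such models with $N=L=\ell N^0$, for integers $\ell$ and $N^0$. Hold fixed the law of $(Z,N^0,\Lambda_a)$ and the conditional law of $Y_i(a)-\mu_a$, while $\mu_a$ may vary with $\ell$. If $b\to\infty$ and $b/\ell\to0$, then*
$$\sigma_*^2(b,1)=\sigma_\infty^2+\frac{\kappa+o(1)}{b},\qquad \sigma_{\rm bl}^2(b,1)=\sigma_\infty^2+\frac{\bar\kappa+o(1)}{b}.$$

The first expansion is achieved in two rounds. One interviews a few units, and then draws a second sample of size roughly proportional to $\nu/\pi_a$ times their standard deviation. Since $\mu_a$ may vary with $\ell$, part (b) covers intracluster correlations of order $1/b$, where the two terms are comparable.

## 4 Illustration

**Example 4.1 (unbounded gain).** Let $N=L=n$ and $\pi=1/2$, with no covariates. Fix an integer $b$ with $1<b<n$, and put $\rho=(b-1)/(n-1)$. Under each arm, a clinic's outcomes are independent random signs with probability $\rho$, and are all zero otherwise.

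Interviewing $b$ patients per clinic gives $\sigma^2_{\rm BCST}=v(X)=4\rho/b$. By Theorem 3.5(a), no blind strategy does better, whatever its treatment probabilities.

Now interview one patient, and complete the roster if the outcome is nonzero. The cost is again $1+\rho(n-1)=b$. This rule reveals $V(A)$ exactly, and the score $2(2A-1)V(A)$ has variance $4\rho/n$. Hence
$$\sigma^2_{\rm bl}(b,0)\,/\,\sigma_*^2(b,1)\ \ge\ n/b .$$
With $n=40$ and $b=10$, the confidence interval is asymptotically at most half as long. For fixed $b$, the ratio is unbounded in $n$. ∎

**Example 4.2 (unobserved dispersion).** In Theorem 3.5(b), let $\log\varsigma_a$ be normal with variance $s^2$ and independent of $X$. Then $\kappa/\bar\kappa=e^{-s^2}$, whatever the size distribution and however treatment effects vary with size. To first order, sequential sampling matches the best blind strategy with a fraction $e^{-s^2}$ of the interviews. This fraction is about $0.78$ for $s=1/2$ and $0.37$ for $s=1$. ∎

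## A Appendix

### A.1 Auxiliary Results

**Lemma A.1.** *At any stage of a design, let $\omega_g$ be the current path of cluster $g$. Given the data so far, the $W_g$ are independent, and $W_g$ has law $Q(\cdot|\mathcal F_\omega)$ evaluated at $\omega=\omega_g$. The law of the data depends on $Q$ only through the laws of $(X,Y(0))$ and $(X,Y(1))$.*

*Proof.* Let $\mathcal U$ collect $A^{(G)}$, the anchors, the labels and the randomization device. It is independent of $W^{(G)}$ given $X^{(G)}$.

There are countably many possible lists of interviews. Fix one, with paths $(\omega_g)$, and let $\mathcal G$ be generated by $\mathcal U$ and the $\sigma$-fields $\mathcal F_{\omega_g}$ of the individual clusters. The event that the design produces this list belongs to $\mathcal G$, and on this event the data generate $\mathcal G$. The first claim now follows from independence across clusters. The second holds because $\mathcal G$ involves at most one arm per cluster. ∎

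The next argument is the Hilbert space characterization of estimable functionals, as in van der Vaart (1991).

**Lemma A.2.** *For a fixed plan, the least variance of an unbiased score equals*
$$v=\sup_{h\in\mathbf H}\Big\{2E[\psi h]-E\sum_\omega q_\omega M_\omega^2\Big\}.$$
*It is attained if $v<\infty$.*

*Proof.* We have $E[\psi]=0$ and $E\sum q_\omega M_\omega=E[h]$. Centering $h$ therefore cannot lower the expression in braces, so the supremum may be taken over all bounded $h$.

Consider the Hilbert space of scores with inner product $\langle f,f'\rangle=E\sum q_\omega f_\omega f'_\omega$. Because $q_\omega f_\omega$ is $\mathcal F_\omega$-measurable,
$$\langle f,M\rangle=E\Big[h\sum_\omega q_\omega f_\omega\Big].$$
If $\xi$ is unbiased with finite variance, put $f=(\xi-\theta\nu)/E[\nu]$. Then $\|f\|^2\ge2\langle f,M\rangle-\|M\|^2=2E[\psi h]-\|M\|^2$, and so $\|f\|^2\ge v$.

Conversely, suppose $v<\infty$. Rescaling $h$ gives $|E[\psi h]|\le\sqrt v\,\|M\|$. By the Riesz theorem, some $f$ with $\|f\|^2\le v$ satisfies $\langle f,M\rangle=E[\psi h]$ for all bounded $h$. Hence $\sum q_\omega f_\omega=\psi$ almost surely, and $\xi=\theta\nu+E[\nu]f$ is unbiased with variance at most $v$. ∎

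For an unbiased strategy,
$$E\sum_\omega q_\omega(\xi_\omega-\theta\nu)^2=E\sum_\omega q_\omega\xi_\omega^2-2\theta E[\nu\Delta]+\theta^2E[\nu^2].$$
Problem (1) is thus equivalent to minimizing the *second moment* $E\sum q_\omega\xi_\omega^2$. Call the minimum $R(b)$. The next lemma uses Theorem 3.1, whose proof does not depend on it.

**Lemma A.3.** *For every $\epsilon>0$ there is $b'<b$ such that, for all large $K$, some $K$-strategy has cost at most $b'$ and second moment at most $R(b)+\epsilon$.*

*Proof.* By continuity, there is an unbiased strategy $(r,\xi)$ with floor $\eta$, cost at most some $b_0<b$, and second moment at most $R_0=R(b)+\epsilon/2$. Fix $\gamma\in(0,1)$.

*Step 1: truncation.* On $\{N>k\}$, switch to the basic plan with floor $\eta$ and score zero. Elsewhere, clip the score to $[-k,k]$. The result $(r',\xi')$ has no larger cost or second moment. Its bias $\beta=\Delta-\sum q'_\omega\xi'_\omega$ satisfies
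$$E[\beta^2]\le E[\Delta^2I\{N>k\}]+E\sum_\omega q_\omega\xi_\omega^2I\{|\xi_\omega|>k\}.$$
Fix $k$ so large that this is less than $\gamma^2$.

Write $\beta=\beta_0+\beta_1$, where $\beta_a$ is $(2a-1)V(a)$ minus the sum of $q'_\omega\xi'_\omega$ over paths in arm $a$. We again count $\emptyset$ with arm $0$. Put $c=E[\beta_1|X]$. Conditional independence of the arms gives
$$E[(\beta_1-c)^2]+E[(\beta_0+c)^2]=E[\beta^2]<\gamma^2. \tag{4}$$

*Step 2: rounding.* Let $K\ge k$. On $\{N\le k\}$, replace $\xi'_\omega$ and the one-step probabilities $r'_{\omega'}/r'_\omega$ (with $0/0=0$) by their conditional expectations given $\mathcal F_\omega^K$. On null atoms, use a zero score and the one-step probabilities of the basic plan. This defines a plan $r''$ with floor $\eta$ and a score $\xi''$.

The $\sigma$-fields $\mathcal F^K_\omega$ increase to $\mathcal F_\omega$. Only finitely many paths are involved, and all the replaced variables are bounded. By martingale convergence, the cost and second moment converge to those of $(r',\xi')$.

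Define $\beta_a^K$ like $\beta_a$, using $V^K(a)$ and $(r'',\xi'')$. Let $c^K=E[\beta_1^K|\mathcal F_\emptyset^K]$, set to zero on null cells. Then $\beta^K_a\to\beta_a$ and $c^K\to c$ in $L^2$. Put
$$e_1=\beta_1^K-c^K,\qquad e_0=\beta_0^K+c^K.$$
Each $e_a$ is a function of $O_a^K$, vanishes on $\{N>K\}$, and is bounded by $2(K^2+k)$. By (4), $E[e_0^2]+E[e_1^2]\le\gamma^2$ for large $K$.

*Step 3: exact correction.* Let $r^c$ be the plan that chooses arm $a$ with probability $\pi_a$ and interviews the whole roster in random order. On $\{N\le K\}$, redefine $(r,\xi)$ by
$$r=(1-\gamma)r''+\gamma r^c,\qquad q_\omega\xi_\omega=q''_\omega\xi''_\omega+q^c_\omega e_a/\pi_a,$$
where $a$ is the arm of $\omega$. On $\{N>K\}$, use the basic plan with floor $\eta_K$ and score zero.

Then $\sum q_\omega\xi_\omega=\Delta^K$ identically. On $\{N\le K\}$ the floor is at least $\max\{\eta,\gamma\}$, which is at least $\eta_K$ for large $K$. Each $\xi_\omega$ is a convex combination of $\xi''_\omega/(1-\gamma)$ and $e_a/(\gamma\pi_a)$, so $|\xi_\omega|\le K^3$ for large $K$. We have thus obtained a $K$-strategy. For large $K$, convexity of the square gives
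$$\text{second moment}\le\frac{R_0+\gamma}{1-\gamma}+\frac{\gamma}{\min_a\pi_a},\qquad \text{cost}\le b_0+\gamma+\gamma E[L]+P\{N>K\}.$$
Choosing $\gamma$ small completes the proof. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 3.1.** We use the minimax theorem of Fan (1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function $F(x,y)$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

Take $\mathcal X$ to be the plans with floor $\eta$, modulo null sets, in a product of copies of $L^2(Q)$ with the weak topology. Each coordinate lies in a weakly compact set. On each event $\{L=l\}$, the constraints are finitely many linear inequalities. Hence $\mathcal X$ is convex and compact. A family that meets the constraints only almost surely becomes a plan once its inadmissible one-step probabilities are replaced by those of the basic plan.

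Define
$$F(r;h,\lambda)=2E[\psi h]-\lambda b-E\sum_\omega q_\omega(M_\omega^2-\lambda|\omega|).$$
This function is affine in $r$ and concave in $(h,\lambda)$. The contribution of $\{L=l\}$ to the last expectation is continuous in $r$ and bounded by $(\|h\|_\infty^2+\lambda l)P\{L=l\}$. Since $E[L]<\infty$, $F$ is continuous in $r$.

The supremum of $F$ over $(h,\lambda)$ is infinite if the cost exceeds $b$. Otherwise, by Lemma A.2, it is the least variance for the plan $r$. Thus $\min_r\sup F=\sigma_*^2(b,\eta)$, and the minimum is attained.

Next fix $(h,\lambda)$. For nonempty $\omega$, backward induction gives
$$E\Big[\sum_{\tilde\omega\text{ equal to or extending }\omega}q_{\tilde\omega}\big(M_{\tilde\omega}^2-\lambda(|\tilde\omega|-|\omega|)\big)\,\Big|\,\mathcal F_\omega\Big]\le r_\omega U_\omega.$$
Equality holds for a plan that always takes a maximizing action in the recursion. At the root, mass $\eta\pi_a/L$ must go to each $(a;i)$, and the remaining mass $1-\eta$ is free. Therefore
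$$\min_rF=2E[\psi h]-\lambda b-u(h,\lambda),$$
which proves the formula.

The basic plan with floor $\min\{b,1\}$, together with the score $H(Y)$, shows by (2) that the value is finite. As a supremum of affine functions of $b$, it is convex and hence continuous on $(\eta,\infty)$. ∎

**Proof of Theorem 3.2.** Fix $h\in\mathbf H$, $\lambda\ge0$ and $\epsilon>0$. Put $\mathcal I=u(h,\lambda)+\lambda b+\epsilon$, which is positive because $u\ge-\lambda\eta$. Let $M_g$ be the value of $M_\omega$ at the final path of cluster $g$, and let $\mathcal I_G=G^{-1}\sum_gM_g^2$.

*Step 1: no design collects more information than $\mathcal I$.* Give each cluster a potential. Before its first interview, the potential is $C_{(A_g;\iota_g)}$ if the cluster is anchored and $U_\emptyset$ otherwise. At a nonempty path $\omega$, it is $U_\omega-\lambda|\omega|$.

By the recursion, an interview from $\omega$ to $\omega'$ raises the potential by at most
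$$U_{\omega'}-E[U_{\omega'}|\mathcal F_\omega].$$
By Lemma A.1, these terms are martingale differences in the order of the interviews. They are bounded by $\|h\|_\infty^2$, and there are at most $bG$ of them. Their sum is therefore $O_P(\sqrt G)$.

Given $(S^{(G)},A^{(G)})$, the initial potentials are bounded and independent, with means that depend only on $(S_g,A_g)$. The frequency of $(s,a)$ converges to $p(s)\pi_a$. Their average thus converges to $u(h,\lambda)$.

Every anchored cluster is interviewed, so each final potential is at least $M_g^2-\lambda|\omega_g|$. Combining these facts with the budget gives $\mathcal I_G\le u(h,\lambda)+\lambda b+o_P(1)$. In particular, $P\{\mathcal I_G\le\mathcal I\}\to1$.

*Step 2: local asymptotic normality.* By Lemma A.1, the likelihood ratio of the data under $Q_{G,th}$ relative to $Q$ is $\prod_g(1+tM_g/\sqrt G)$.

Following Armstrong (2022), we add an observation $\Gamma$ with conditional law $N(t\delta,\delta)$, where $\delta=(\mathcal I-\mathcal I_G)_+$. This can only help the estimator. With $T_G=G^{-1/2}\sum_gM_g+\Gamma$, the new log likelihood ratio is
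$$tT_G-\tfrac12t^2\max\{\mathcal I_G,\mathcal I\}+O(G^{-1/2}).$$
The remainder has a deterministic bound because $h$ is bounded.

The likelihood ratio has mean one, and $\max\{\mathcal I_G,\mathcal I\}$ is bounded. Hence $\sup_GE[e^{tT_G}]<\infty$ for every $t$, and so $e^{tT_G}$ is uniformly integrable. Step 1 now gives $E[e^{tT_G}]\to e^{t^2\mathcal I/2}$. Thus $T_G\xrightarrow{d}N(0,\mathcal I)$, and the log likelihood ratio equals $tT_G-t^2\mathcal I/2+o_P(1)$.

*Step 3: conclusion.* Direct calculation gives $\sqrt G(\theta(Q_{G,th})-\theta)\to tE[\psi h]$. We apply the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For experiments with the expansion in Step 2 and a parameter with this derivative, it states that the supremum over finite sets of $t$ of the limit inferior of the maximal risk is at least
$$E\,\varphi\big(|N(0,E[\psi h]^2/\mathcal I)|\big).$$
Finally, $E[\psi h]^2/\mathcal I\ge2E[\psi h]-\mathcal I$. Let $\epsilon\downarrow0$, take the supremum over $(h,\lambda)$, and apply Theorem 3.1. ∎

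**Proof of Theorem 3.3.** Write $\sigma_*^2=\sigma_*^2(b,\eta)$ and $\theta_G=\theta(Q_G)$. Stochastic orders refer to sampling from $Q_G$. The likelihood ratio of $Q_G^{\otimes G}$ to $Q^{\otimes G}$ has a bounded second moment, so Assumption 2.2(b) still holds. The number of clusters with $(S_g,A_g)=(s,a)$ is therefore $Gp(s)\pi_a+O_P(\sqrt G)$, and step 2 of the procedure is feasible with probability tending to one.

Let $\mathcal G$ be generated by $(S^{(G)},A^{(G)})$ and the pilot clusters. Given $\mathcal G$, the selected strategy is fixed, and the $W_g$ with $g\in\mathcal J$ are independent with laws $Q_G(\cdot|S_g)$. We first ignore the cap on interviews. Step 2 below shows that this is harmless.

*Step 1: the selected strategy is nearly optimal.* An empirical law from $n$ draws on $d$ points has expected $\ell^1$ error at most $\sqrt{d/n}$. The estimated laws of $O^K_a$ are thus within $O_P(\sqrt{d_K/n_G})=o_P(K^{-6})$ of their values under $Q$.

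The integrands for the second moment and the cost are bounded by $K^6$ and $K$. Uniformly over $K$-strategies, these quantities are therefore estimated with errors $o_P(1)$ and $o_P(K^{-5})$. By Lemma A.3, the program is feasible with probability tending to one. Under $Q$, its solution then has cost at most $b-1/(2K)$ and second moment at most $R(b)+o_P(1)$.

By (2), the corrected score $\Xi=\hat\xi+H(Y-Y^K)$ is unbiased for every value of $W$. The second moment of the correction is at most
$$\delta_K^2=\sum_a\frac1{\eta_K\pi_a}E\Big[\frac{\nu^2}L\sum_i\big(Y_i(a)-Y_i^K(a)\big)^2\Big].$$
Now
$$\big(Y_i(a)-Y_i^K(a)\big)^2\le4^{-K}+Y_i(a)^2I\{\max(N,|Y_i(a)|)>K\}.$$
Dominated convergence gives $\delta_K\to0$, using Assumption 2.1 if $\eta>0$ and (3) if $\eta=0$. By Minkowski's inequality, $(\hat r,\Xi)$ has variance at most $\sigma_*^2+o_P(1)$.

*Step 2: the budget is met.* If $A_g$ were an independent Bernoulli$(\pi)$ variable, step 4 of the procedure would implement $\hat r$ exactly. Each cluster in $\mathcal J$ uses at most $K$ interviews. The cell counts above and Chebyshev's inequality given $\mathcal G$ therefore bound the total number of interviews, including the pilot, by
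$$G\Big(b-\frac1{2K}\Big)+O_P(K\sqrt G)+O_P(n_G).$$
Since $K^{12}=o(G^{1/3})$, this is below $bG$ with probability tending to one.

*Step 3: efficiency removes the imbalance term.* Hold $\mathcal G$ fixed. Apply step 4 of the procedure to a new cluster $W\sim Q$ with an independent $A\sim\text{Bernoulli}(\pi)$, and let $\omega$ be the final path. Define
$$\zeta=\Xi-\theta\nu,\qquad m(s,a)=E[\zeta|S=s,A=a],\qquad m(s)=\sum_a\pi_am(s,a).$$
By unbiasedness, $m(s)=E[\Delta-\theta\nu|S=s]$.

Put $d=m(S,A)-m(S)$, so that $E[d|W]=0$. Only the first step of the path uses $A$. Hence $E[d|W,\omega]$ depends only on $X$ and that step, and $\Xi-E[d|W,\omega]$ is another unbiased score for $\hat r$. This plan has floor at least $\eta$ and, with probability tending to one, cost at most $b$. On that event, (1) and Jensen's inequality give
$$E[\nu]^2\sigma_*^2\le E[(\zeta-d)^2]=E[\zeta^2]-E[d^2].$$
Combining this with Step 1 yields
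$$E[\zeta^2]\xrightarrow{p}E[\nu]^2\sigma_*^2,\qquad m(s,1)-m(s,0)\xrightarrow{p}0. \tag{5}$$

*Step 4: the normal limit.* Put $\zeta_g=\Xi_g-\theta_G\nu_g$, and define $m_G(s,a)$ and $m_G(s)$ as in Step 3, with $(Q_G,\theta_G)$ in place of $(Q,\theta)$. This substitution changes the first two moments within each cell by $o_P(1)$. Because unbiasedness holds for every $W$, we have $m_G(s)=E_{Q_G}[\Delta-\theta_G\nu|S=s]$. Thus $m_G$ is nonrandom, and $m_G(S)$ has mean zero. Decompose
$$\sum_{g\in\mathcal J}\zeta_g=\sum_{g\in\mathcal J}\big(\zeta_g-m_G(S_g,A_g)\big)+\sum_{g\le G}m_G(S_g)+\sum_sD_G(s)\big(m_G(s,1)-m_G(s,0)\big)+O_P(n_G).$$

By (5), the last two terms are $o_P(\sqrt G)$. The second term is $\mathcal G$-measurable and is a sum of bounded i.i.d. variables. Divided by $\sqrt G$, it converges to $N(0,E[m(S)^2])$.

Given $\mathcal G$, the first term is a sum of independent centered variables. By (5), its conditional variance divided by $G$ converges in probability to $E[\nu]^2\sigma_*^2-E[m(S)^2]$. To verify the Lindeberg condition, let $H_g$ be the correction in $\Xi_g$, so that
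$$|\zeta_g|\le K^3+|H_g|+|\theta_G|\nu_g.$$
Once $3K^3\le\epsilon\sqrt G$, it follows that
$$\zeta_g^2I\{|\zeta_g|>\epsilon\sqrt G\}\le9H_g^2+9\theta_G^2\nu_g^2I\{3|\theta_G|\nu_g>\epsilon\sqrt G\}. \tag{6}$$
The conditional expectation of the right side tends to zero in each cell, because $\delta_K\to0$ and $E[\nu^2]<\infty$.

The conditional Lindeberg theorem now applies to the first term. Multiplying characteristic functions gives
$$G^{-1/2}\sum_{g\in\mathcal J}\zeta_g\xrightarrow{d}N(0,E[\nu]^2\sigma_*^2).$$
Since $G^{-1}\sum_{g\in\mathcal J}\nu_g\xrightarrow{p}E[\nu]$, the first claim follows.

*Step 5: the variance estimator.* Split each $\zeta_g^2$ according to whether $|\zeta_g|\le\epsilon\sqrt G$. By (6), the large values contribute $o_P(1)$ to $G^{-1}\sum_{g\in\mathcal J}\zeta_g^2$ and to its conditional mean. The contribution of the small values has conditional variance $\epsilon^2O_P(1)$, with a bound that does not depend on $\epsilon$. Letting $\epsilon\downarrow0$ and using (5),
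$$G^{-1}\sum_{g\in\mathcal J}\zeta_g^2\xrightarrow{p}E[\nu]^2\sigma_*^2.$$
Replacing $\theta_G$ by $\hat\theta_G$ changes this by $o_P(1)$, since $G^{-1}\sum_g\nu_g^2=O_P(1)$. Hence $\hat\sigma_G^2\xrightarrow{p}\sigma_*^2$. The remaining claims follow from weak convergence and Slutsky's theorem. ∎

**Proof of Theorem 3.4.** The first two inequalities follow from inclusions of feasible sets.

For the third, draw $A\sim\text{Bernoulli}(\pi)$ and interview $\mathcal M$ in random order. This plan is blind, has floor one, and costs $E[|\mathcal M|]$. The score
$$E[\Delta|X]+\frac{2A-1}{\pi_A}\big(\nu\bar Y(A)-E[V(A)|X]\big)$$
is unbiased, and expanding its square shows that its variance is $v(X)$.

For the fourth, put $e_a=E[\tilde Y(a)|X]-E[\tilde Y(a)|S]$. Then
$$v(S)-v(X)=E\Big[\big(\sqrt{\pi_0/\pi_1}\,e_1+\sqrt{\pi_1/\pi_0}\,e_0\big)^2\Big]\ge0.$$
The last inequality is read off from the BCST variance formulas. ∎

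**Proof of Theorem 3.5.** We may take $(\Lambda_0,Y(0))$ and $(\Lambda_1,Y(1))$ to be independent given $X$. Write $\Lambda=(\Lambda_0,\Lambda_1)$ and $\bar\mu_a=E[\mu_a|X]$.

*(a)* Run an unbiased strategy with finite variance and cost at most $b$, using an independent randomization device $\mathcal U$. Let $f=(\xi_\omega-\theta\nu)/E[\nu]$ at the final path, so that $E[f|W,\Lambda]=\psi$.

Let $B_{a,i}$ indicate that unit $i$ is interviewed under arm $a$, and put $\varepsilon_{a,i}=Y_i(a)-\mu_a$. Define
$$T=\sum_a(2a-1)c_a\sum_iB_{a,i}\,\varepsilon_{a,i}.$$
Here $c_a=1/\varsigma_a$ for a general plan and $c_a=1/\bar\varsigma_a$ for a blind plan, with $c_a=0$ when the denominator vanishes.

Given $(X,\Lambda,\mathcal U)$, the terms of $T$ are martingale differences in interview order. Hence $E[T|X,\Lambda,\mathcal U]=0$, and
$$E[T^2]=\sum_aE\Big[c_a^2\varsigma_a^2\sum_iB_{a,i}\Big]\le b.$$
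In the blind case, the inequality holds because $E[\sum_iB_{a,i}|X,\Lambda]$ depends only on $X$.

The variable $f(1-B_{a,i})$ does not depend on $Y_i(a)$. Therefore
$$E[fB_{a,i}\varepsilon_{a,i}|X,\Lambda]=E[f\varepsilon_{a,i}|X,\Lambda]=E[\psi\varepsilon_{a,i}|X,\Lambda]=(2a-1)\,w\varsigma_a^2/L.$$
Summing shows that $E[fT]=\sum_aE[c_aw\varsigma_a^2]$. This equals $\sqrt\kappa$ in the general case and $\sqrt{\bar\kappa}$ in the blind case. The Cauchy–Schwarz inequality gives the third bound.

When $\eta=1$, the arm $A$ is Bernoulli$(\pi)$ and may be taken as part of $\mathcal U$. Put
$$e_a=w(\mu_a-\bar\mu_a),\qquad f^*=E[\psi|X]+(2A-1)e_A/\pi_A.$$
Then $E[f^{*2}]=\sigma_\infty^2$ and $E[f^*T]=0$. Given $X$, the variable $fI\{A\ne a\}$ is independent of $\Lambda_a$, so
$$E[fI\{A=a\}e_a]=E[fe_a]=E[\psi e_a]=(2a-1)E[e_a^2].$$
It follows that $E[ff^*]=\sigma_\infty^2$. Thus $E[f^2]=\sigma_\infty^2+E[(f-f^*)^2]$ and $E[(f-f^*)T]=E[fT]$. Another application of Cauchy–Schwarz gives the first two bounds.

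*(b)* Only upper bounds remain. Fix $k\ge2$ and $\epsilon>0$, and draw $A\sim\text{Bernoulli}(\pi)$. In arm $a$, interview $k$ random units, with sample mean $\hat y'$ and sample standard deviation $\hat\varsigma_a$. Define
$$t_a=w\big(\min\{\hat\varsigma_a,1/\epsilon\}+\epsilon\big),\qquad t=E[t_0]+E[t_1],\qquad m_a=\Big\lceil\frac{(b-k-1)\,t_a}{\pi_a\,t}\Big\rceil .$$
The law of $(w,\varsigma_a,t_a)$ does not depend on $\ell$. Since $w\le N^0$ and $b/\ell\to0$, we eventually have $1\le m_a\le L-k$ for every cluster.

Interview $m_a$ further random units, with sample mean $\hat y''$. The total cost is at most $b$. Put $\hat y=(k/L)\hat y'+(1-k/L)\hat y''$. Given $W$ and $A$, its expectation is the roster mean under arm $A$. Hence the score
$$\xi=\nu(\bar\mu_1-\bar\mu_0)+(2A-1)\,\nu(\hat y-\bar\mu_A)/\pi_A$$
is unbiased. For this score, $f=f^*+(2A-1)w(\hat y-\mu_A)/\pi_A$. The outcomes are conditionally i.i.d., so
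$$E[f^2]\le\sigma_\infty^2+\sum_a\frac1{\pi_a}E\Big[w^2\varsigma_a^2\Big(\frac k{L^2}+\frac1{m_a}\Big)\Big].$$
Consequently,
$$\limsup\,b\big(\sigma_*^2(b,1)-\sigma_\infty^2\big)\le t\sum_aE[w^2\varsigma_a^2/t_a].$$

Now let $k\to\infty$, so that $\hat\varsigma_a\to\varsigma_a$ almost surely. The integrand is dominated by $w\varsigma_a^2/\epsilon$, which is integrable because $w$ is bounded away from zero. The limit is at most
$$E[w(\varsigma_0+\varsigma_1+2\epsilon)]\ \sum_aE[w(\varsigma_a+\epsilon\varsigma_a^2)],$$
and this tends to $\kappa$ as $\epsilon\downarrow0$.

For blind plans, take $k=0$ and use $\bar\varsigma_a$ in place of $\hat\varsigma_a$. Then $E[w^2\varsigma_a^2/t_a]=E[w^2\bar\varsigma_a^2/t_a]$, and the same calculation gives $\bar\kappa$. ∎
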